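# Two-Sided Stability of E-optimal Points for Sequences of Convex Functions

Claude

*Autonomous unpublished manuscript*

Convergence of the epigraphs of convex vector functions does not force their Pareto optimal points to converge. We show that a suitable nonconvex improvement set removes this defect. If the ordering cone of a Banach space has a bounded base, there are improvement sets, arbitrarily close to the cone, whose optimal points are Pareto optimal and satisfy both the upper and the lower stability inclusion. This holds for equicoercive sequences of convex functions with slice converging epigraphs (Mosco converging, in reflexive spaces), closed upper images and a limit bounded below. Neither interior points of the cone nor strict convexity are needed, and the bounded base is necessary. In dimension at least two, on the closed convex subsets of each ball, such optimal sets can have modulus of continuity $\omega$ for the Hausdorff distance if and only if $\int_0^1dt/\omega(t)<\infty$. In infinite dimensional $L^1$ spaces no other way of choosing Pareto optimal points does better.

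*Keywords:* Vector optimization, improvement sets, variational convergence, quantitative stability, Osgood condition.

*2020 Mathematics Subject Classification:* 49J45, 49K40, 90C29, 90C31.

## 1. Introduction

Improvement sets were proposed as optimality criteria by Chicco et al. in [7], and were extended to infinite dimensional spaces in [10]. Recent existence results can be found in [11]. The stability of the corresponding optimal points is studied in [15], and by Oppezzi and Rossi in [18], [19] for sequences of sets and in [20] for sequences of functions. As for cones (see [1], [16], [17]), there are two inclusions to prove. The lower one says that every optimal point of the limit problem is a limit of optimal points. The upper one says that such limits are optimal.

The two inclusions are usually obtained for different notions of optimality. In [20], Proposition 5.19, they are joined for a cone with nonempty interior and a limit function with a strict convexity property, and only after intersecting the limit of the optimal sets with the image of that function. Remark 5.21 of the same paper shows that, for a cone, this intersection cannot be dropped even in the plane.

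Quantitative results have similar limitations. The Hölder estimates of [3], [4] require growth conditions on the particular problem, while the Lipschitz estimates of [2] concern approximate solutions. Single Pareto points can be chosen continuously by scalarization, as for the Nash bargaining solution [14].

In this paper we ask whether one improvement set can give both inclusions for all convex problems while selecting only Pareto optimal points. For closed bounded convex sets, we prove that this is possible exactly when the cone has a bounded base. This covers all closed pointed convex cones in finite dimension. It also covers the positive cone of $L^1[0,1]$, which has empty interior.

The criterion accepts a change when its loss is smaller than a small multiple of its gain. With a constant multiple one obtains a dilating cone in the spirit of [12] and [6], and stability fails. The new point is to let the multiple increase strictly with the gain. This gives an error bound for all closed convex sets with bounded sections, from which the convergence results follow.

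We also determine the possible rates. In dimension at least two, a modulus $\omega$ can be achieved if and only if $\int_0^1dt/\omega(t)<\infty$. Thus $t\log^{1+\alpha}(1/t)$ is possible for every $\alpha>0$, while $t\log(1/t)$ is not. The obstruction applies to every rule based on pairwise comparisons or on a fixed family of scalarizations. It applies to completely arbitrary rules in infinite dimensional $L^1$ spaces, and in non-superreflexive spaces when the cone has interior points.

Section 2 fixes the terminology. In Section 3 the improvement sets are constructed and the error bound is proved. Sequences of sets are treated in Section 4, and sequences of functions in Section 5. Section 6 shows that the assumptions on the cone and on the modulus are necessary, and ends with the resulting characterization.

## 2. Preliminaries and definitions

Throughout, $Y$ is a real Banach space of dimension at least two, and $C\ne\{0\}$ is a closed, convex and pointed cone in $Y$. We denote by $B(y,r)$ the closed ball and by $d_C(y)$ the distance of $y$ from $C$. We put $d(A,A')=\inf\{\|a-a'\|:a\in A,\ a'\in A'\}$. The family of nonempty closed bounded convex subsets of $Y$ is $\mathcal B$, and $\mathcal B_R$ consists of those contained in $B(0,R)$.

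We recall that $C$ has a *bounded base* iff there is $p\in Y^*$ with
$$p(c)\ge\|c\|\qquad\forall\,c\in C.\tag{1}$$

**Definition 2.1.** (see [7], [10]) A set $E\subset Y$ is an *improvement set* ($C$-i.s.) iff $0\notin E$ and $E+C=E$. The set of *$E$-optimal points* of $A\subseteq Y$ is
$$O^E(A)=\{a\in A:(a-E)\cap A=\emptyset\}.$$
The set of *Pareto optimal points* is $\operatorname{Min}A=O^{C\setminus\{0\}}(A)$. We call $E$ *exact* iff $C\setminus\{0\}\subseteq E$.

Considering the segments $[0,c]$, $c\in C$, one sees that a $C$-i.s. is exact iff $O^E(A)\subseteq\operatorname{Min}A$ for all $A\in\mathcal B$.

**Definition 2.2.** Let $D_n,D$ be subsets of a Banach space. We use the sequential lower and upper limits for the strong ($s$) and weak ($w$) topologies.

(a) $D_n\xrightarrow{K}D$ (Kuratowski–Painlevé) iff $s\text{-}\liminf D_n=s\text{-}\limsup D_n=D$.

(b) $D_n\xrightarrow{M}D$ (Mosco) iff $s\text{-}\liminf D_n=w\text{-}\limsup D_n=D$.

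(c) For convex sets, $D_n\xrightarrow{sl}D$ (slice convergence, see [5]) iff $D\subseteq s\text{-}\liminf D_n$ and every bounded convex set $W$ with $d(W,D)>0$ is disjoint from $D_n$ for large $n$.

(d) For $\rho>0$, with $\sup\emptyset=0$, we put
$$\mathcal H_\rho(D,D')=\max\Big\{\sup_{a\in D\cap B(0,\rho)}d(a,D'),\ \sup_{a\in D'\cap B(0,\rho)}d(a,D)\Big\}.$$
These quantities define the Attouch–Wets convergence. The Hausdorff distance is $\mathcal H=\sup_\rho\mathcal H_\rho$.

For convex sets, Attouch–Wets convergence implies slice convergence. In a reflexive space Mosco convergence implies it as well, since $cl\,W$ is weakly compact.

**Definition 2.3.** A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty[$ with $\omega(0)=0$ and $\omega(1)=1$. Its inverse on $[0,1]$ is denoted by $\beta$. We shall consider the condition
$$I:=\int_0^1\frac{dt}{\omega(t)}<\infty,\tag{2}$$
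which is the negation of Osgood's uniqueness condition for differential equations.

**Remark 2.4.** By concavity, $t\le\omega(t)$ on $[0,1]$ and $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. Moreover $\beta(r)/r$ is nondecreasing and at most $1$. Fubini's theorem gives $\int_0^1\beta(r)r^{-2}dr=I-1$. Hence, for any fixed $q>1$ and $\theta\in]0,1]$, condition (2) is equivalent to
$$\sum_k q^k\beta(\theta q^{-k})<\infty.$$

**Definition 2.5.**

(a) A $C$-i.s. $E$ is *stable* iff $O^E(A)\neq\emptyset$ for every $A\in\mathcal B$, and $O^E(A_n)\xrightarrow{K}cl\,O^E(A)$ whenever $A_n,A\in\mathcal B$ and $\mathcal H(A_n,A)\to0$.

(b) A *Pareto rule* assigns to each $A\in\mathcal B$ a nonempty set $S(A)\subseteq\operatorname{Min}A$. It is *hereditary* iff $S(A)\cap A'\subseteq S(A')$ whenever $A'\subseteq A$.

(c) A Pareto rule *has modulus* $\omega$ iff for every $R>0$ there is $L\ge1$ such that
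$$\mathcal H(S(A),S(A'))\le L\,\omega(\mathcal H(A,A'))\qquad\forall\,A,A'\in\mathcal B_R.$$

## 3. Flared improvement sets and existence of E-optimal points

In Sections 3, 4 and 5 we fix $p$ satisfying (1), a modulus $\omega$ satisfying (2), and $\varepsilon\in]0,1/2]$. For $\tau\in]0,1]$ we consider the closed convex cone
$$K_\tau=\{y\in Y:d_C(y)\le\tau p(y)\},$$
and we put
$$K=K_{2\varepsilon},\qquad M=2+\|p\|,\qquad\gamma=\frac{\varepsilon}{2I}.$$
By (1), $\|y\|\le p(y)+(1+\|p\|)\|y-c\|$ for every $y\in Y$ and $c\in C$. Therefore
$$\|y\|\le Mp(y)\qquad\forall\,y\in K.\tag{3}$$

**Definition 3.1.** For $t\ge0$ let
$$\kappa(t)=\frac\varepsilon2+\gamma\int_0^t\frac{\beta(\min\{r,1\})}{r^2}\,dr,\qquad\varphi(t)=t\kappa(t),$$
and let $\varphi(t)=0$ for $t<0$. Put $\psi(y)=\varphi(p(y))-d_C(y)$. The *flared improvement set* and its closed version are
$$E=\{y\in Y:\psi(y)>0\},\qquad F=\{y\in Y:\psi(y)\ge0\}.$$

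Until the end of Section 5, $E$ and $F$ denote these sets. By Remark 2.4, $\kappa$ increases strictly from $\varepsilon/2$ to the limit $\varepsilon$. Since $0\le\varphi'\le\varepsilon+\gamma\le1$, the function $\psi$ is $M$-Lipschitz.

**Lemma 3.2.**

(a) $C\setminus\{0\}\subseteq K_{\varepsilon/2}\setminus\{0\}\subseteq E\subseteq F\subseteq K_\varepsilon$.

(b) $F+F\subseteq F$ *and* $E+F\subseteq E$. *In particular, $E$ and $F\setminus\{0\}$ are exact $C$-i.s.*

(c) *For every $A\subseteq Y$ we have $O^E(A+C)=O^E(A)$ and $O^E(cl(A+C))=O^E(cl\,A)$.*

**Proof.** If $y\in F$ and $p(y)\le0$, then $y\in C$, so $y=0$. Now (a) follows from (3) and the bounds on $\kappa$.

Since $\kappa$ is increasing and $d_C$ is sublinear, $\psi$ is superadditive on $\{p\ge0\}$. This gives (b).

The first equality in (c) holds for every exact $C$-i.s. In the second, the inclusion $\supseteq$ holds because $E$ is open and $E+C=E$. Conversely, let $a=\lim(a_n+c_n)$ be $E$-optimal in $cl(A+C)$, with $a_n\in A$ and $c_n\in C$. From $\psi(a-a_n)\le0$ we get $\limsup\psi(c_n)\le0$. As $\psi(c_n)\ge\varepsilon\|c_n\|/2$, it follows that $c_n\to0$ and $a\in cl\,A$. □

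The set $F$ is weakly closed, and $F\setminus B(0,r)\subseteq\{p\ge r/M\}$. So $F\setminus\{0\}$ satisfies the assumptions made on the improvement set in [20], Proposition 5.12.

The next lemma is the classical argument of Bishop and Phelps (see [21]).

**Lemma 3.3.** *Let $D$ be closed, let $a\in D$, and let $p$ be bounded below on $D\cap(a-F)$. Then $(a-F)\cap O^{F\setminus\{0\}}(D)\ne\emptyset$.*

**Proof.** Put $a_0=a$ and $D_k=D\cap(a_k-F)$. Choose $a_{k+1}\in D_k$ with $p(a_{k+1})\le\inf_{D_k}p+2^{-k}$. The closed sets $D_k$ decrease, and (3) gives $D_{k+1}\subseteq B(a_{k+1},M2^{-k})$. So their intersection is a single point $b$. Since $D\cap(b-F)\subseteq D_k$ for all $k$, we have $D\cap(b-F)=\{b\}$. □

**Remark 3.4.** For $A\in\mathcal B$, the set $O^E(A)$ is nonempty and
$$O^{K_\varepsilon\setminus\{0\}}(A)\subseteq O^E(A)\subseteq O^{K_{\varepsilon/2}\setminus\{0\}}(A)\subseteq\operatorname{Min}A.$$
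In general it is smaller than $\operatorname{Min}A$, but little is lost. For each $a\in A$, Lemma 3.3 gives $b_\varepsilon\in O^E(A)$ with $a-b_\varepsilon\in K_\varepsilon$, so that
$$d_C(a-b_\varepsilon)\le\varepsilon\|p\|\operatorname{diam}A.$$

Suppose that $A$ is weakly compact and $a\in\operatorname{Min}A$. As $\varepsilon\to0$, every weak cluster point of $b_\varepsilon$ lies in $A\cap(a-C)=\{a\}$. By (3), $b_\varepsilon\to a$ strongly. This is the usual density argument with dilating cones (see [6], [8]).

The following error bound is the main tool of the paper.

**Theorem 3.5.** *Let $D$ be closed and convex, $a\in D$ and $G=(a-D)\cap K$. Assume that $p\le T$ on $G$, where $T\ge1$, and let $\delta=\sup_G\psi$. Then*
$$d\big(a,O^E(D)\big)\le d\big(a,O^{F\setminus\{0\}}(D)\big)\le2MT\,\omega(T\delta/\gamma).\tag{4}$$

**Proof.** The first inequality follows from $E\subseteq F\setminus\{0\}$. The set $G$ is convex and contains $0$, so $\delta\ge0$. If $T\delta/\gamma\ge1$, then Lemma 3.3 and (3) give the bound $MT$, which suffices.

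Otherwise, fix $s$ with $\omega(T\delta/\gamma)<s\le1$, and then $\eta>0$ with
$$\delta+2\eta s<\gamma\beta(s)/T.\tag{5}$$
It is enough to find $b\in O^{F\setminus\{0\}}(D)$ with $\|a-b\|\le2Ms$. If $p<s$ on $G$, this follows again from Lemma 3.3 and (3). So we may assume that
$$\tau=\inf\{d_C(y)/p(y):\ y\in G,\ p(y)\ge s\}$$
is finite.

By scaling an almost minimizing point towards $0$, we find $u\in G$ with
$$p(u)=s,\qquad d_C(u)\le(\tau+\eta)s.$$
Since $D\cap(a-u-F)\subseteq a-G$, Lemma 3.3 applies at $a-u$. It gives $v\in F$ such that $b=a-u-v\in O^{F\setminus\{0\}}(D)$. Put $t=p(v)$. Then $u+v\in G$, so $s+t\le T$ and $\|a-b\|\le M(s+t)$. It remains to prove that $t<s$.

Assume that $t\ge s$. By the definition of $\tau$,
$$\tau(s+t)\le d_C(u+v)\le(\tau+\eta)s+\kappa(t)t.$$
Hence $\tau\le\kappa(t)+\eta$, and therefore $d_C(u+v)\le(s+t)\kappa(t)+2\eta s$. Since $\psi(u+v)\le\delta$, we obtain
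$$\delta+2\eta s\ \ge\ (s+t)\big(\kappa(s+t)-\kappa(t)\big)\ \ge\ \gamma\int_t^{t+s}\frac{\beta(\min\{r,1\})}{r}\,dr.$$
Here $s\le r\le T$. The integrand is at least $\beta(s)/s$ when $r\le1$, and at least $1/T$ when $r>1$. In both cases it is at least $\beta(s)/(sT)$. Thus $\delta+2\eta s\ge\gamma\beta(s)/T$, which contradicts (5). □

## 4. Two-sided convergence of E-optimal points

**Definition 4.1.** A set $D\subseteq Y$ has *bounded sections* iff $D\cap(B(0,\rho)-K)$ is bounded for every $\rho>0$.

By (3), this holds whenever $p$ is bounded below on $D$. We shall require it only of the limit set, since it passes locally to nearby convex sets.

**Lemma 4.2.** *Let $D\neq\emptyset$ have bounded sections and let $\rho>0$. There is $T\ge1$ such that the bounded convex set*
$$W=B(0,\rho)-\{k\in K:p(k)=T\}$$
*satisfies $d(W,D)\ge1$. If $D'$ is convex and disjoint from $W$, and $a\in D'\cap B(0,\rho)$, then $p\le T$ on $(a-D')\cap K$.*

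**Proof.** Choose $R\ge0$ with $p\ge-R$ on $D\cap(B(0,\rho+1)-K)$, and put $T=R+\|p\|(\rho+1)$. A point of $D$ at distance less than $1$ from $W$ would belong to this section and satisfy $p<-R$, which is impossible.

If $y\in(a-D')\cap K$ and $p(y)>T$, then $a-Ty/p(y)\in D'\cap W$ by convexity. This proves the second assertion. □

**Theorem 4.3.** *Let $D_n,D$ be nonempty closed convex sets such that $D_n\xrightarrow{sl}D$ and $D$ has bounded sections. Then*
$$O^E(D_n)\xrightarrow{K}O^E(D)\qquad\text{and}\qquad O^{F\setminus\{0\}}(D_n)\xrightarrow{K}O^E(D).$$
*Moreover $O^E(D)=cl\,O^{F\setminus\{0\}}(D)\ne\emptyset$.*

**Proof.** Let $a_k\in O^E(D_{n_k})$ and $a_k\to a$. Then $a\in D$, since otherwise a small ball centred at $a$ would have positive distance from $D$. Given $b\in D$, take $b_n\in D_n$ with $b_n\to b$. Then $\psi(a-b)=\lim\psi(a_k-b_{n_k})\le0$. Hence
$$s\text{-}\limsup O^E(D_n)\subseteq O^E(D).$$

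Now let $a\in O^E(D)$. Take $a_n\in D_n$ with $a_n\to a$, and put $G_n=(a_n-D_n)\cap K$. By Lemma 4.2 and slice convergence, there is $T\geq 1$ with $p\le T$ on $G_n$ for large $n$. We claim that $\sup_{G_n}\psi\to0$.

If not, there are $\xi>0$ and $y_k\in G_{n_k}$ with $\psi(y_k)\ge3\xi$ and $p(y_k)\to t$ for some $t$. Since $\varphi$ is $1$-Lipschitz, for large $k$ the point $y_k$ lies in the bounded convex set
$$V=\{y\in B(0,MT):\ p(y)\ge t-\xi,\ \ d_C(y)\le\varphi(t-\xi)-\xi\}.$$
We have $\psi\ge\xi$ on $V$ and $\psi\le0$ on $a-D$, so $d(a-V,D)\ge\xi/M$. Hence $a-V+B(0,\xi/(2M))$ is disjoint from $D_n$ for large $n$. But this set contains $a_{n_k}-y_k\in D_{n_k}$ for large $k$. The claim follows.

By Theorem 3.5, $d(a_n,O^{F\setminus\{0\}}(D_n))\to0$. Thus
$$O^E(D)\subseteq s\text{-}\liminf O^{F\setminus\{0\}}(D_n),$$
and both convergences are proved. The last assertion follows by taking $D_n=D$ and using Lemma 3.3. □

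For the Attouch–Wets convergence we obtain a rate.

**Theorem 4.4.** *Let $D$ be a nonempty closed convex set with bounded sections, and let $\rho>0$. There are $\rho',L>0$ such that*
$$\mathcal H_\rho\big(O^E(D),O^E(D')\big)\le L\,\omega\big(\mathcal H_{\rho'}(D,D')\big)$$
*for every nonempty closed convex $D'$ with $\mathcal H_{\rho'}(D,D')<1$. If $p\ge-R$ on $D$, with $R\ge0$, then $\rho'$ and $L$ depend only on $R$, $\rho$, $\|p\|$ and $\gamma$.*

**Proof.** Let $T$ and $W$ be given by Lemma 4.2 for the radius $\rho+1$. Put $\rho'=\rho+1+MT$, and fix $\delta$ with $\mathcal H_{\rho'}(D,D')<\delta<1$. Since $W\subseteq B(0,\rho')$, both $D$ and $D'$ are disjoint from $W$.

Let $D_1,D_2$ be these two sets in either order, and let $a\in O^E(D_1)\cap B(0,\rho)$. Choose $a'\in D_2$ with $\|a-a'\|\le\delta$. Then $p\le T$ on $G=(a'-D_2)\cap K$.

If $a'-b'\in G$, then $\|b'\|\le\rho'$. So there is $b\in D_1$ with $\|b-b'\|\le\delta$, and
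$$\psi(a'-b')\le\psi(a-b)+2M\delta\le2M\delta.$$
Theorem 3.5 and Remark 2.4 now give
$$d\big(a,O^E(D_2)\big)\le\delta+2MT\,\omega(2MT\delta/\gamma)\le\big(1+4M^2T^2/\gamma\big)\,\omega(\delta).$$
We conclude by letting $\delta$ decrease to $\mathcal H_{\rho'}(D,D')$. The dependence of the constants follows from the formula for $T$ in the proof of Lemma 4.2. □

**Corollary 4.5.** *For every $R>0$ there is $L$ with the following property. Let $A,A'\subseteq B(0,R)$ be nonempty. Assume that $A,A'$ are closed and convex, or that $A+C$, $A'+C$ are closed and convex. Then*
$$\mathcal H\big(O^E(A),O^E(A')\big)\le L\,\omega\big(\mathcal H(A+C,A'+C)\big).$$
*In particular $E$ is stable, and $O^E$ is a hereditary Pareto rule with modulus $\omega$.*

**Proof.** Put $D=cl(A+C)$ and $D'=cl(A'+C)$. By Lemma 3.2 (c), $O^E(A)=O^E(D)$ and $O^E(A')=O^E(D')$. We have $p\ge-\|p\|R$ on $D\cup D'$, so both optimal sets are nonempty.

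If $\mathcal H(D,D')<1$, we apply Theorem 4.4 with $\rho=R$. Otherwise the trivial bound $2R$ suffices. Finally, $\mathcal H(A+C,A'+C)\le\mathcal H(A,A')$. □

**Remark 4.6.** In $Y=L^1(\mu)$ with its positive cone we may take $p(y)=\int y\,d\mu$. Then
$$E=\Big\{y:\ \int y^-\,d\mu<\varphi\Big(\int y\,d\mu\Big)\Big\}.$$

The same criterion can be used in $L^r(\mu)$ when $\mu$ is finite and $1<r<\infty$. Nonempty closed convex subsets $A,A'$ of a fixed ball of $L^r$ are weakly compact, hence closed in $L^1$. Let $1\le s<r$ and $1/s=\vartheta+(1-\vartheta)/r$. Corollary 4.5 and Hölder's inequality give
$$\mathcal H_{L^s}\big(O^E(A),O^E(A')\big)\le L\,\omega\big(\mathcal H_{L^1}(A,A')\big)^\vartheta,$$
where the subscripts indicate the norms used.

The positive cone of an infinite dimensional $L^r$ has no bounded base. By Theorem 6.1 below, no exact improvement set is stable for the norm of $L^r$ itself.

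## 5. Sequences of functions and their E-optimal points

Let $X$ be a Banach space, let $A_n,A\subseteq X$ be nonempty and convex, and let $f_n,f:X\to Y$. We assume that $f_n$ and $f$ are $C$-convex on $A_n$ and $A$. This means that
$$epi\,f_{|A}=\{(x,y)\in A\times Y:y-f(x)\in C\}$$
and the sets $epi\,f_{n|A_n}$ are convex. As in [20], we put
$$\operatorname{Eff}(f,A,E)=\{x\in A:f(x)\in O^E(f(A))\}.$$

**Theorem 5.1.** *Assume that*

(i) $epi\,f_{n|A_n}\xrightarrow{sl}epi\,f_{|A}$;

(ii) *the upper images $f_n(A_n)+C$ and $f(A)+C$ are closed, and $f(A)+C$ has bounded sections, as happens when $p\circ f$ is bounded below on $A$;*

(iii) *(equicoercivity) if $(x_k,y_k)\in epi\,f_{n_k|A_{n_k}}$ along a subsequence and $(y_k)$ is bounded, then $(x_k)$ is bounded.*

*Then*
$$O^E(f_n(A_n))\xrightarrow{K}O^E(f(A))\ne\emptyset.$$

**Proof.** The sets $D_n=f_n(A_n)+C$ and $D=f(A)+C$ are the projections of the epigraphs on $Y$. So they are convex, and $D\subseteq s\text{-}\liminf D_n$.

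Let $W\subset Y$ be bounded and convex with $d(W,D)>0$. Suppose that $W$ meets infinitely many $D_n$. By (iii), for some $r$ the set $B(0,r)\times W$ meets infinitely many of the epigraphs. It has positive distance from $epi\,f_{|A}$, which contradicts (i).

Hence $D_n\xrightarrow{sl}D$. The conclusion follows from Theorem 4.3 and Lemma 3.2 (c). □

**Theorem 5.2.** *Let $X,Y$ be reflexive and $epi\,f_{n|A_n}\xrightarrow{M}epi\,f_{|A}$. Assume* (ii) *and* (iii) *of Theorem* 5.1.

(a) *If $f$ is injective on $\operatorname{Eff}(f,A,E)$, then $\operatorname{Eff}(f,A,E)\subseteq w\text{-}\liminf\operatorname{Eff}(f_n,A_n,E)$.*

(b) *If $Y$ has finite dimension, then $w\text{-}\limsup\operatorname{Eff}(f_n,A_n,E)\subseteq\operatorname{Eff}(f,A,E)$.*

**Proof.** (a) Let $x\in\operatorname{Eff}(f,A,E)$. Theorem 5.1 gives $x_n\in\operatorname{Eff}(f_n,A_n,E)$, for large $n$, with $f_n(x_n)\to f(x)$. This sequence is bounded by (iii).

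If $x'$ is the weak limit of a subsequence, then $(x',f(x))\in epi\,f_{|A}$. Since $E$ is exact, $f(x')=f(x)$, and so $x'=x$. Thus $x_n\rightharpoonup x$.

(b) Let $x_k\in\operatorname{Eff}(f_{n_k},A_{n_k},E)$ with $x_k\rightharpoonup x$, and put $y_k=f_{n_k}(x_k)$. We first prove that $(y_k)$ is bounded.

Otherwise, for a subsequence, $t_k=1/\|y_k\|\to0$ and $t_ky_k\to z\neq0$. Fix $u\in A$ and points $(u_n,v_n)\in epi\,f_{n|A_n}$ converging to $(u,f(u))$. By convexity,
$$(u,f(u)+z)=\lim_k\big[(1-t_k)(u_{n_k},v_{n_k})+t_k(x_k,y_k)\big]\in epi\,f_{|A}.$$
So $z\in C\setminus\{0\}\subseteq int\,K_{\varepsilon/2}$. As $t_k(y_k-v_{n_k})\to z$, we get $y_k-v_{n_k}\in E$ for large $k$. This contradicts $y_k\in O^E(f_{n_k}(A_{n_k})+C)$.

A subsequence of $(y_k)$ therefore converges to some $y$. Theorem 5.1 gives $y\in O^E(f(A))$, and Mosco convergence gives $(x,y)\in epi\,f_{|A}$. By exactness, $y=f(x)$. □

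**Remark 5.3.**

(a) Under Mosco convergence, assumption (iii) follows from the recessive $w$-compactness of $(A_n)$ and the condition $O^+(f^z_{|A})=\{0\}$ used in [20]; see the proof of Theorem 5.10 there. Proposition 5.14 of that paper gives conditions for the closedness in (ii).

(b) The example in [20], Remark 5.21 (a), is
$$f_n(x)=\big(x^2,(1+x)^{-n^2}+x^2-2x\big),\qquad A_n=A=[0,1],\qquad C=\mathbb R^2_+.$$
The limit of its Pareto sets contains the segment $\{0\}\times]0,1]$, which is disjoint from $f(A)$. Theorems 5.1 and 5.2 apply to this sequence, so no such spurious limit occurs for a flared improvement set.

(c) Suppose that $f(A)$ and all the sets $f_n(A_n)$ lie in one ball, and that the upper images are closed. Then Corollary 4.5 gives
$$\mathcal H\big(O^E(f_n(A_n)),O^E(f(A))\big)\le L\,\omega\big(\mathcal H(epi\,f_{n|A_n},epi\,f_{|A})\big).$$

## 6. Necessity of the assumptions

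We now drop the standing assumptions of Section 3. The cone is again any nonzero closed convex pointed cone, and $E$ denotes an arbitrary $C$-i.s.

The role of bounded bases in the density theory of Pareto points is discussed in [8]. Here they turn out to be necessary however the exact criterion is chosen.

**Theorem 6.1.** *If there is an exact and stable $C$-i.s., then $C$ has a bounded base.*

**Proof.** Let $E$ be such a set. Let $P$ be the convex cone of all nonempty finite sums $\sum\lambda_ie_i$ with $\lambda_i>0$ and $e_i\in E$.

*Step 1: $0\notin P$.* Suppose that $\sum\lambda_ie_i=0$, and consider $Z=\sum_i[0,e_i]\in\mathcal B$. Let $z=\sum t_ie_i$ with $t_i\in[0,1]$. Adding a nonnegative multiple of $(\lambda_i)$ to $(t_i)$, we may assume that $\max t_i=1$. Then $z-e_i\in Z$ for some $i$. Hence $O^E(Z)=\emptyset$, a contradiction.

*Step 2: $E\subseteq int\,P$.* Suppose that $v_n\notin P$ and $v_n\to e\in E$. Then $2v_n\in O^E([0,2v_n])$, so $2e\in cl\,O^E([0,2e])$. This is impossible, because $O^E([0,2e])\subseteq[0,e]$.

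By separating $0$ from $P$, we find $p\in Y^*$ which is strictly positive on $E$.

*Step 3: a multiple of $p$ satisfies* (1). Otherwise there are unit vectors $c_n\in C$ with $p(c_n)\to0$. Let $A=B(0,1)\cap\ker p$, and note that $0\in O^E(A)$.

Fix $u$ with $p(u)=1$, and put $w_n=c_n-p(c_n)u\in\ker p$. For large $n$ choose $q_n\in Y^*$ with $q_n(w_n)=1$ and $\|q_n\|\le2$. The operators
$$T_ny=y+p(c_n)q_n(y)u$$
converge to the identity in norm, and $T_nw_n=c_n$. So $A_n=T_nA\in\mathcal B$ for large $n$, and $\mathcal H(A_n,A)\to0$.

If $y\in A$ and $\|y\|<1$, then $T_ny-tc_n=T_n(y-tw_n)\in A_n$ for small $t>0$. By exactness, $T_ny\notin O^E(A_n)$. Every point of $O^E(A_n)$ therefore has norm at least $1-\|T_n-Id\|$. Hence $0\notin s\text{-}\liminf O^E(A_n)$, which contradicts stability. □

**Remark 6.2.**

(a) An exact stable $E$ is never a cone. For a cone $E$ and $v\ne0$, we have $v\in O^E([0,v])$ if $v\notin E$, and $O^E([0,v])\subseteq\{0\}$ if $v\in E$. Stability would make $E$ open and closed in the connected set $Y\setminus\{0\}$. Then $E=Y\setminus\{0\}$, against Step 1.

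(b) Convexity of the problems cannot be omitted. For any exact $E$ and $v\neq0$, we have $v\in O^E(\{0,v\})$ iff $v\notin E$. So two-sided stability on two-point sets again forces $E=Y\setminus\{0\}$.

We turn to the rate. A rule which selects the undominated points for a fixed binary relation is hereditary. So is a rule which collects the minimizers of the members of a fixed family of scalar functions.

**Theorem 6.3.** *If a hereditary Pareto rule has modulus $\omega$, then* (2) *holds.*

**Proof.** Let $L$ be the constant of the rule $S$ on $\mathcal B_2$, and suppose that (2) fails. By Remark 2.4, the numbers $\eta_k=2^k\beta(2^{-k}/(4L))$ have infinite sum.

Fix a unit vector $c\in C$, a unit vector $v$, and $a_0\in S([-v,v])$. For one of the choices $v_0=\pm v$, the segment $[a_0,a_0+v_0]$ lies in $[-v,v]$. The unit circle of a plane containing $v_0$ and $c$ has finite length. So there are unit vectors $v_1,\dots,v_N$ with $v_N=-c$ and $\|v_{k+1}-v_k\|\le\eta_k$.

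We construct points $a_k$ such that
$$a_k\in S([a_k,a_k+2^{-k}v_k]),\qquad\|a_k\|\le2-2^{-k}.\tag{6}$$
For $k=0$ this holds by heredity. Given $a_k$, let $J=[a_k,a_k+2^{-k}v_{k+1}]$. Its Hausdorff distance from the segment in (6) is at most $\beta(2^{-k}/(4L))$. Hence there is $a_{k+1}\in S(J)$ with $\|a_{k+1}-a_k\|\le2^{-k-1}$. The segment $[a_{k+1},a_{k+1}+2^{-k-1}v_{k+1}]$ is contained in $J$, so heredity gives (6) for $k+1$.

For $k=N$ we obtain $a_N\in\operatorname{Min}[a_N,a_N-2^{-N}c]$, which is false. □

In many infinite dimensional spaces heredity can be omitted. Let $\mathcal T_N$ be the set of words of length less than $N$ in the letters $\pm1$. We denote by $\sigma|k$ the initial part of length $k$ of a word $\sigma$.

**Lemma 6.4.** *Let $S$ be a Pareto rule with a modulus $\omega$ for which* (2) *fails, and let $\Lambda\ge1$. There are numbers $s_N\to\infty$, proportional to $N$ if $\omega(t)=t$, with the following property.*

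*Let $c$ and $d_\nu$, $\nu\in\mathcal T_N$, be linearly independent vectors of norm at most $\Lambda$. Assume that, on their span, the coordinate functionals $x_\nu$ of the vectors $d_\nu$ have norm at most $\Lambda$. Then, for some $\sigma\in\{-1,1\}^N$,*
$$s_Nc-\sum_{k=1}^N\sigma_kd_{\sigma|k-1}\notin C.\tag{7}$$

**Proof.** Let $L$ be the constant of $S$ on $\mathcal B_\Lambda$. Put
$$\theta=\frac1{3L\Lambda^2},\qquad\eta_k=4^k\beta(\theta4^{-k})\le1,\qquad s_N=\sum_{k=1}^N\eta_k.$$
Then $s_N\to\infty$ by Remark 2.4. For $\lambda\in[-1,1]^{\mathcal T_N}$ consider
$$A(\lambda)=\Big\{\sum_\nu t_\nu(d_\nu+\lambda_\nu c):\ |t_\nu|\le4^{-k}\text{ if }\nu\text{ has length }k-1\Big\}\in\mathcal B_\Lambda.$$

We start with $\lambda=0$ and $y_0\in S(A(0))$. At step $k$, let $\nu=(\sigma_1,\dots,\sigma_{k-1})$. Choose the sign $\sigma_k$ so that $\sigma_kx_\nu(y_{k-1})\le0$, and change $\lambda_\nu$ from $0$ to $-\sigma_k\eta_k$. The set $A(\lambda)$ moves by at most $\Lambda\beta(\theta4^{-k})$. Hence, for the new $\lambda$, there is $y_k\in S(A(\lambda))$ with
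$$\|y_k-y_{k-1}\|\le2L\Lambda\theta4^{-k}.$$

After $N$ steps we have, for every $k$,
$$\sigma_kx_{\sigma|k-1}(y_N)\le\Lambda\|y_N-y_{k-1}\|\le\tfrac89\,4^{-k}.$$
So $y_N+tw\in A(\lambda)$ for small $t>0$, where
$$w=\sum_{k=1}^N\sigma_k\big(d_{\sigma|k-1}+\lambda_{\sigma|k-1}c\big)=\sum_{k=1}^N\sigma_kd_{\sigma|k-1}-s_Nc\ne0.$$
Since $y_N\in\operatorname{Min}A(\lambda)$, we conclude that $-w\notin C$. □

We use two classical results.

- (James [13]) If a Banach space is not superreflexive, then for every $m$ there are $z_1,\dots,z_m$ in its unit ball and $g_1,\dots,g_m$ in the dual unit ball with $g_j(z_i)=1/2$ for $j\le i$ and $g_j(z_i)=0$ for $j>i$.
- (Dvoretzky [9]) Every infinite dimensional Banach space contains, for every $m$, vectors $e_1,\dots,e_m$ with $|t|_2\le\|\sum t_ie_i\|\le2|t|_2$ for all $t\in\mathbb R^m$.

**Theorem 6.5.** *Let $S$ be any Pareto rule with modulus $\omega$.*

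(a) *If $Y=L^1(\mu)$ has infinite dimension and $C$ is its positive cone, then* (2) *holds.*

(b) *If $Y$ is not superreflexive and $int\,C\ne\emptyset$, then* (2) *holds.*

(c) *If $Y$ has infinite dimension and $int\,C\ne\emptyset$, then $\omega$ is not the Lipschitz modulus $\omega(t)=t$.*

**Proof.** In each case we assume the contrary and contradict (7) for large $N$.

For (a) and (b), let $z_1,\dots,z_{2^N}$ be linearly independent vectors in $B(0,1)$. By successive halving, each word $\nu$ of length at most $N$ determines an interval of indices. Let $\bar z_\nu$ be the average of the $z_i$ over this interval, and put
$$d_\nu=\tfrac12\big(\bar z_{(\nu,-1)}-\bar z_{(\nu,1)}\big),\qquad\nu\in\mathcal T_N.$$
Together with $\bar z_\emptyset$, these vectors form the Haar basis of the span of the $z_i$. The coordinate $x_\nu(\sum a_iz_i)$ is the sum of the $a_i$ over the interval of $(\nu,-1)$ minus their sum over that of $(\nu,1)$. Moreover,
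$$\sum_{k=1}^N\sigma_kd_{\sigma|k-1}=\bar z_\emptyset-\bar z_\sigma.\tag{8}$$

(a) Take the $z_i$ nonnegative, of norm one and with disjoint supports. Let $c=\bar z_\emptyset$. Lemma 6.4 applies with $\Lambda=1$. By (8), the vector in (7) is $(s_N-1)c+\bar z_\sigma$, which lies in $C$ as soon as $s_N\ge1$.

For (b) and (c), fix a unit vector $c\in int\,C$ and $\ell\in Y^*$ with $\ell(c)=\|\ell\|=1$. The projection $y\mapsto y-\ell(y)c$ onto $\ker\ell$ has norm at most $2$.

(b) The hyperplane $\ker\ell$ is not superreflexive, so we choose the $z_i$ in it by James' theorem. Then $|\sum_{i\ge j}a_i|\le2\|\sum a_iz_i\|$ for every $j$. Hence the $z_i$ are independent, and $\|x_\nu\|\le8$ on their span. Lemma 6.4 applies with $\Lambda=16$. The vector (8) has norm at most $2$, so the vector in (7) lies in $C$ for large $N$.

(c) Choose the vectors $d_\nu$ in $\ker\ell$ by Dvoretzky's theorem. Lemma 6.4 applies with $\Lambda=2$. The sum in (7) has norm at most $2\sqrt N$, while $s_N$ is proportional to $N$. Again the vector in (7) lies in $C$ for large $N$. □

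Outside cases (a) and (b), the best modulus for rules which are not hereditary is not determined here. For improvement sets the answer is complete.

**Theorem 6.6.** *Let $Y$ be a Banach space of dimension at least two, let $C\ne\{0\}$ be a closed convex pointed cone, and let $\omega$ be a modulus.*

(a) *There is an exact and stable $C$-i.s. if and only if $C$ has a bounded base.*

(b) *There is a $C$-i.s. $E$ such that $O^E$ is a Pareto rule with modulus $\omega$ if and only if $C$ has a bounded base and $\int_0^1dt/\omega(t)<\infty$.*

**Proof.** Sufficiency is Corollary 4.5, where for (a) one may take $\omega(t)=\sqrt t$. Necessity in (a) is Theorem 6.1. In (b), the set $E$ is exact and stable and the rule $O^E$ is hereditary, so Theorems 6.1 and 6.3 apply. □

## References

[1] H. Attouch, H. Riahi: Stability results for Ekeland's ε-variational principle and cone extremal solutions, Math. Oper. Res. 18 (1993) 173–201.

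[2] H. Attouch, R. J.-B. Wets: Quantitative stability of variational systems III: ε-approximate solutions, Math. Program. 61 (1993) 197–214.

[3] E. M. Bednarczuk: Upper Hölder continuity of minimal points, J. Convex Analysis 9(2) (2002) 327–338.

[4] E. M. Bednarczuk: Stability Analysis for Parametric Vector Optimization Problems, Dissertationes Math. 442 (2007).

[5] G. Beer: Topologies on Closed and Closed Convex Sets, Kluwer, Dordrecht (1993).

[6] J. M. Borwein, D. Zhuang: Super efficiency in vector optimization, Trans. Amer. Math. Soc. 338 (1993) 105–122.

[7] M. Chicco, F. Mignanego, L. Pusillo, S. Tijs: Vector optimization problems via improvement sets, J. Optim. Theory Appl. 150(3) (2011) 516–529.

[8] A. Daniilidis, C. A. De Bernardi, E. Miglierina: ABB theorems: results and limitations in infinite dimensions, arXiv:2407.10509 (2024).

[9] A. Dvoretzky: Some results on convex bodies and Banach spaces, in: Proc. Internat. Sympos. Linear Spaces, Jerusalem (1961) 123–160.

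[10] C. Gutiérrez, B. Jiménez, V. Novo: Improvement sets and vector optimization, Eur. J. Oper. Res. 223 (2012) 304–311.

[11] Y. Han: Existence of optimal points with respect to improvement sets without compactness assumptions, arXiv:2612.31950 (2026).

[12] M. I. Henig: Proper efficiency with respect to cones, J. Optim. Theory Appl. 36 (1982) 387–407.

[13] R. C. James: Some self-dual properties of normed linear spaces, Ann. of Math. Studies 69 (1972) 159–175.

[14] M. J. M. Jansen, S. H. Tijs: Continuity of bargaining solutions, Int. J. Game Theory 12 (1983) 91–105.

[15] C. S. Lalitha, P. Chatterjee: Stability and scalarization in vector optimization using improvement sets, J. Optim. Theory Appl. 166(3) (2015) 825–843.

[16] R. E. Lucchetti, E. Miglierina: Stability for convex vector optimization problems, Optimization 53(5-6) (2004) 517–528.

[17] E. Miglierina, E. Molho: Convergence of minimal sets in convex vector optimization, SIAM J. Optim. 15(2) (2005) 513–526.

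[18] P. Oppezzi, A. Rossi: Improvement sets and convergence of optimal points, J. Optim. Theory Appl. 165(2) (2015) 405–419.

[19] P. Oppezzi, A. Rossi: Existence and convergence of optimal points with respect to improvement sets, SIAM J. Optim. 26(2) (2016).

[20] P. Oppezzi, A. Rossi: Stability of E-optimal points for sequences of functions, J. Convex Analysis 24(4) (2017) 1169–1196.

[21] R. R. Phelps: Support cones in Banach spaces and their applications, Adv. Math. 13 (1974) 1–19.
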